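# Higher-Order Allan Variance for Atomic Clocks of Arbitrary Order: A Proof by Counting Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the stationarization theorem of Ishizaki, Ichimura, Kawaguchi, Yano, and Hanado. The theorem concerns the integrated Wiener clock model of order $n$, with deterministic initial values and nonzero noise at order $n$. It states that nontrivial weighted sums of $N+1$ consecutive readings, taken once every $N\ge1$ samples, can form an independent and identically distributed Gaussian process exactly when $N\ge n$. For $N=n$, the weights must be proportional to the signed binomial coefficients. Our proof expands the weighted sum in powers of the difference operator and compares two variances. It uses no matrices, solves no linear system, and identifies all admissible weights for every $N$. The same setup yields the other two theorems of those authors, namely the analytical expression of the higher-order Allan variance and the criterion for its time independence.

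## 1 Introduction

The reading of an atomic clock drifts away from ideal time, and the deviation is not a stationary process. Stability measures such as the Allan and Hadamard variances are therefore computed from differences of the readings. It is natural to ask whether other weighted sums would serve equally well.

Ishizaki et al. [1] answered this question for the standard clock model of order $n$. Their main theorem [1, Theorem 1] says that an aggregation of $N+1$ readings can be an independent and identically distributed (IID) Gaussian process if and only if $N\ge n$. It also says that, for $N=n$, only multiples of the $n$th difference work. Their proof is the only earlier one that we know. It passes to a discrete-time state-space model, and combines the Cayley–Hamilton theorem, an analysis of means, a separate analysis of variances, and two Vandermonde rank arguments.

The first contribution of this paper is a simpler proof of that theorem. We write the aggregation as a polynomial in the difference operator and look at the lowest power $d$ that occurs. If $d<n$, the second aggregated sample has a larger variance than the first. If $d\ge n$, the samples are IID Gaussian. Both the bound on $N$ and the uniqueness then follow from $n\le d\le N$. This is Theorem 1 below.

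The tools are classical. Filters that annihilate polynomials underlie Yaglom's processes with stationary increments [2] and Matheron's intrinsic random functions [3], where annihilation is imposed as the condition for a filter to be admissible. Lindsey and Chie [4] and Greenhall [5] developed such theories for clock noise. The integer $d$ is the usual order of a filter, or its number of vanishing moments [6]. In the frequency domain it governs the convergence of the spectral integral for a variance [7], and the associated generating function is used for drift removal in [8]. Moving a difference operator onto the kernel of a stochastic integral is also standard; see, e.g., [9]. The use of disjoint noise blocks for sufficiency is taken from [1]. What we add is the observation that, in these terms, necessity is a single inequality and uniqueness needs no further argument.

The second contribution is to obtain the remaining theorems of [1] from the same setup. Theorem 2 is the analytical expression of the higher-order Allan variance, which extends formulas of Zucca and Tavella [10]. Its final binomial expansion is the same as in [1]. Theorem 3 is the criterion for time independence. In [1] it is deduced from the analytical expression and two further lemmas, none of which is needed here.

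Section 2 writes the clock model in scalar form. Section 3 proves the main theorem. Section 4 treats the higher-order Allan variance and gives examples, and Section 5 concludes.

**Notation.** We write $\mathbb E$ for the mean and $\operatorname{Var}$ for the variance, and we use $0^0=1$. The sampling period $\tau>0$ is fixed, and $\triangle f(t):=f(t+\tau)-f(t)$.

## 2 Atomic Clock Models

### 2.1 State Equations

Let $W_1,\ldots,W_n$ be independent standard Wiener processes, where $n\ge 1$. The clock model of order $n$ is

$$
x_i(t)=c_i+\int_0^t x_{i+1}(s)\,ds+q_iW_i(t),\qquad i=1,\ldots,n,\quad t\ge0, \tag{1}
$$

with $x_{n+1}:=0$. The clock reading deviation is $y:=x_1$, and the initial values $c_i$ are real constants. This is the model of [1], whose white noises are $v_i=q_i\dot W_i$. There, every $q_i$ is assumed to be nonzero. Throughout this paper, we assume only that $q_n\neq0$.

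### 2.2 Integral Representation

We use the defining properties of the Wiener integral. For a deterministic square-integrable $f$, the variable $\int f\,dW$ is linear in $f$ and is centered Gaussian with variance $\int f^2$. If $f$ vanishes outside an interval, the variable depends only on the increments of $W$ in that interval.

Define

$$
h_i(u):=\begin{cases}u^{i-1}/(i-1)!,&u\ge0,\\ 0,&u<0.\end{cases}
$$

By Cauchy's formula for repeated integration and an integration by parts, the $(i-1)$-fold integral of $W$ equals $\int_0^t h_i(t-s)\,dW(s)$. Successive substitution in (1) thus gives

$$
y(t)=\sum_{i=1}^n\Bigl\{c_ih_i(t)+q_i\int_0^\infty h_i(t-s)\,dW_i(s)\Bigr\}. \tag{2}
$$

## 3 Stationarizing Aggregation

### 3.1 Formulation

Let $N\ge1$ and $T:=N\tau$. A *weight set* is a list of real numbers $\alpha_0,\ldots,\alpha_N$, not all zero. It defines an operator $L$ and the aggregated process $Y_N$ of [1] by

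$$
Lf(t):=\sum_{j=0}^N\alpha_jf\bigl(t+(N-j)\tau\bigr),\qquad Y_N[K]:=Ly(KT),\quad K=0,1,\ldots
$$

Put $g_i:=Lh_i$, which vanishes on $(-\infty,-T)$. Applying $L$ to (2) gives, for $t\ge0$,

$$
Ly(t)=\sum_{i=1}^n\Bigl\{c_ig_i(t)+q_i\int_0^{t+T}g_i(t-s)\,dW_i(s)\Bigr\}, \tag{3}
$$

and hence

$$
\operatorname{Var}Ly(t)=\sum_{i=1}^nq_i^2\int_{-T}^{t}g_i(u)^2\,du. \tag{4}
$$

**Definition 1.** The *difference order* of a weight set is the integer $d\in\{0,\ldots,N\}$ determined by the expansion

$$
\sum_{j=0}^N\alpha_jz^{N-j}=b_d(z-1)^d+\cdots+b_N(z-1)^N,\qquad b_d\ne0. \tag{5}
$$

### 3.2 Analysis

The main theorem of [1] is the second half of the following statement.

**Theorem 1.** *Consider the model (1) with $q_n\ne0$, and let $N\ge1$. For each choice of initial values, $Y_N$ is an IID Gaussian process if and only if $d\ge n$.*

*Consequently, a weight set that makes $Y_N$ IID Gaussian for all initial values exists if and only if $N\ge n$. For $N=n$, these weight sets are exactly the nonzero multiples of*

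$$
\alpha_j=(-1)^j\binom Nj,\qquad j=0,\ldots,N. \tag{6}
$$

*Proof.* Substituting the shift $1+\triangle$ for $z$ in (5) gives $L=b_d\triangle^d+\cdots+b_N\triangle^N$. The operator $\triangle$ annihilates constants and lowers the degree of every other polynomial by exactly one. On $[0,\infty)$, the function $h_i$ is a polynomial of degree $i-1$, and $L$ involves only forward shifts. Therefore, on $[0,\infty)$,

$$
g_i\ \text{ is }\ \begin{cases}\text{zero},& i\le d,\\ \text{a nonzero polynomial of degree } i-1-d,& i>d.\end{cases} \tag{7}
$$

If $d<n$, then (4) and (7) give

$$
\operatorname{Var}Y_N[1]-\operatorname{Var}Y_N[0]\ \ge\ q_n^2\int_0^Tg_n(u)^2\,du\ >\ 0, \tag{8}
$$

so the samples are not identically distributed.

If $d\ge n$, then every $g_i$ vanishes on $[0,\infty)$, and (3) reduces to

$$
Y_N[K]=\sum_{i=1}^nq_i\int_{KT}^{(K+1)T}g_i(KT-s)\,dW_i(s).
$$

This is one fixed sum of Wiener integrals, applied to the increments in the block $[KT,(K+1)T]$. The blocks do not overlap, so the samples are IID centered Gaussian.

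Finally, $d\ge n$ requires $N\ge n$, because $d\le N$. By (5), $d=N$ holds exactly for the nonzero multiples of (6). These weights therefore work whenever $N\ge n$, and no others work when $N=n$. ∎

Theorem 1 goes beyond [1, Theorem 1] in three respects. It describes all admissible weights when $N>n$, its necessity part holds for each fixed initial value, and it allows $q_1,\ldots,q_{n-1}$ to vanish.

The result does not depend on two conventions of [1]. First, the definition of an IID Gaussian process there asks for $\mathbb E[Y_N[K]Y_N[K']]=0$ for $K\ne K'$, in place of independence. Our sufficiency argument gives centered independent samples, and our necessity argument uses only equal variances, so both definitions are covered. Second, one may require every individual weight to be nonzero, since (6) has this property.

The following table shows what has become of each step of the earlier proof.

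| Step in [1] | In the present proof |
|---|---|
| Discretize the state equation and apply the Cayley–Hamilton theorem | The scalar formula (3) and the degree count (7) |
| Vary the initial values and use the means to eliminate $n-1$ state coefficients | Not needed |
| Use the variance of a random walk to eliminate the last coefficient | Inequality (8), which covers every $d<n$ |
| Find the kernel dimension of a Vandermonde matrix for $N=n$ | Not needed, since $n\le d\le N$ |
| Analyze a second Vandermonde matrix for $N<n$ | Not needed, since $n\le d\le N$ |

## 4 Higher-Order Allan Variance

### 4.1 Definition

We now take the weights (6), so that $L=\triangle^N$ and $d=N$.

**Definition 2** ([1])**.** The *higher-order Allan variance* at time $t\ge0$ is

$$
\sigma_N^2(\tau;t):=\frac{\mathbb E\bigl[\{\triangle^Ny(t)\}^2\bigr]}{r_0^{(N)}\tau^2},\qquad r_0^{(N)}:=\sum_{i=0}^{N-1}\Bigl(\sum_{j=0}^i\alpha_j\Bigr)^2.
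$$

The cases $N=2$ and $N=3$ are the Allan and Hadamard variances.

### 4.2 Analytical Expression

Splitting the integrals in (3) at $s=t$ yields [1, Theorem 2].

**Theorem 2.** *For the model (1), every $N\ge1$, and every $t\ge0$,*

$$
\sigma_N^2(\tau;t)=\sum_{i,j=1}^n\frac{\gamma_i^{(N)}\gamma_j^{(N)}}{r_0^{(N)}}\,\mathbb E[x_i(t)x_j(t)]+\sum_{m=0}^{n-1}\frac{r_m^{(N)}}{r_0^{(N)}}\,q_{m+1}^2\tau^{2m-1},
$$

*where*

$$
\gamma_i^{(N)}:=\frac{\tau^{i-2}}{(i-1)!}\sum_{j=0}^N\binom Nj(-1)^{N-j}j^{\,i-1}
$$

*and, with the weights (6) and the abbreviations $p_1:=i-j_1$ and $p_2:=i-j_2$,*

$$
r_m^{(N)}:=\frac1{(m!)^2}\sum_{i=0}^{N-1}\sum_{j_1,j_2=0}^i\alpha_{j_1}\alpha_{j_2}\sum_{l=0}^m\binom ml(p_1p_2)^{m-l}\sum_{k=0}^l\binom lk\frac{(p_1+p_2)^k}{2l-k+1}.
$$

*Proof.* The substitution that gave (2) also gives

$$
x_i(t)=\sum_{m=i}^n\Bigl\{c_mh_{m-i+1}(t)+q_m\int_0^th_{m-i+1}(t-s)\,dW_m(s)\Bigr\}.
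$$

For $u,w\ge0$, the binomial theorem reads $h_m(u+w)=\sum_{i=1}^mh_i(w)h_{m-i+1}(u)$. Apply $L$ in the variable $w$ at $w=0$. Since $g_i(0)=\tau\gamma_i^{(N)}$, we obtain

$$
g_m(u)=\tau\sum_{i=1}^m\gamma_i^{(N)}h_{m-i+1}(u),\qquad u\ge0.
$$

Thus (3) becomes

$$
Ly(t)=\tau\sum_{i=1}^n\gamma_i^{(N)}x_i(t)+\sum_{m=0}^{n-1}q_{m+1}\int_t^{t+T}g_{m+1}(t-s)\,dW_{m+1}(s).
$$

The terms of the second sum are centered, and they are independent of one another and of the first sum. It therefore suffices to show that

$$
\int_{-T}^0g_{m+1}(u)^2\,du=\tau^{2m+1}r_m^{(N)}. \tag{9}
$$

Write $u=(i-N+\theta)\tau$ with $i\in\{0,\ldots,N-1\}$ and $0\le\theta<1$. Then

$$
g_{m+1}(u)=\frac{\tau^m}{m!}\sum_{j=0}^i\alpha_j(i-j+\theta)^m,
$$

so the left side of (9) equals

$$
\frac{\tau^{2m+1}}{(m!)^2}\sum_{i=0}^{N-1}\sum_{j_1,j_2=0}^i\alpha_{j_1}\alpha_{j_2}\int_0^1\bigl\{p_1p_2+\theta(p_1+p_2+\theta)\bigr\}^m\,d\theta.
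$$

The integrand expands as

$$
\sum_{l=0}^m\binom ml(p_1p_2)^{m-l}\sum_{k=0}^l\binom lk(p_1+p_2)^k\,\theta^{2l-k},
$$

and termwise integration proves (9). ∎

The criterion for time independence [1, Theorem 3] does not require this expression.

**Theorem 3.** *Consider the model (1) with $q_n\ne0$, and let $N\ge1$. Then $\sigma_N^2(\tau;t)$ is independent of $t$ if and only if $N\ge n$. For $N<n$, it tends to infinity as $t\to\infty$.*

*Proof.* We use (7) with $d=N$. If $N\ge n$, every $g_i$ vanishes on $[0,\infty)$. Then $Ly(t)$ has mean zero by (3) and constant variance by (4). If $N<n$, then $g_n$ is a nonzero polynomial on $[0,\infty)$, and (4) gives

$$
\mathbb E\bigl[\{Ly(t)\}^2\bigr]\ge q_n^2\int_0^tg_n(u)^2\,du\longrightarrow\infty.\qquad ∎
$$

### 4.3 Example

Let $n=3$ and $L=\triangle^2$. On $[0,\infty)$, we have $g_1=g_2=0$ and $g_3=\tau^2$. By (3) and (4), the Allan variance is $\frac12(c_3^2+q_3^2t)\tau^2$ plus a term that depends on neither $t$ nor the initial values. This agrees with [1], [10].

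Next, take $N=3$ and the non-binomial weights $(1,-1,-1,1)$. Here $L=2\triangle^2+\triangle^3$, so $d=2$. By Theorem 1, $Y_3$ is IID Gaussian for a second-order clock, which shows that uniqueness can fail when $N>n$. For a third-order clock, $g_3=2\tau^2$ on $[0,\infty)$, and (4) gives

$$
\operatorname{Var}Y_3[K]=\operatorname{Var}Y_3[0]+12\,q_3^2\tau^5K.
$$

## 5 Concluding Remarks

For the clock model of order $n$ with $q_n\neq0$, we have shown that an aggregation is IID Gaussian exactly when it contains $\triangle^n$ as a factor. The proof rests on the basic properties of the Wiener integral and on the fact that a difference lowers the degree of a polynomial by one. The existence and uniqueness theorem of [1] follows at once, and the same formulas give the other two theorems of that paper.
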